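# The Price of Saturation in the Random Demodulator

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Saturated compressive measurements can safely be discarded when the measurement matrix is democratic. The random demodulator is not democratic. We determine, up to logarithmic factors, the sampling rates at which it nevertheless acquires every sparse signal.

The model is the real discrete demodulator with $N$ independent $\pm1$ chips and $M$ measurements. Signals are $K$-sparse in frequency and have norm at most one. The quantizer has $B\ge2$ bits and saturates at $\gamma$ times the root-mean-square measurement of a unit signal, where $1\le\gamma\le\sqrt K$. Put $P=\sqrt K/\gamma$. If
$$CKP^3\log^4N\le M\le N/(CP^2),$$
then, with high probability, an $\ell_1$ program recovers every such signal to within a constant times the bin width. If $M$ misses this window on either side by a sufficiently large power of $B+\log N$, then with high probability two signals at distance $1/4$ have identical outputs. At fixed $\gamma$ the required rate is therefore about $K^{5/2}$ instead of $K$, and sampling too fast also causes failure.

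## 1 BACKGROUND

### 1.1 Field

This work concerns sparse recovery from finite-range quantized measurements, and in particular guarantees that cover all sparse inputs to a compressive analog-to-digital converter.

### 1.2 Brief Description of Related Work

Our starting point is R. Baraniuk, J. Laska, P. Boufounos, and M. Davenport, U.S. Patent 8,456,345, 2013, together with the same authors' "Democracy in action: Quantization, saturation, and compressive sensing," *Appl. Comput. Harmon. Anal.*, 2011. They propose to reject saturated measurements, or to retain them as inequalities. The justification is *democracy*: every sufficiently large set of rows has the restricted isometry property (RIP). They prove democracy for Gaussian matrices. Their example of hardware is the random demodulator, for which they report similar behavior in simulations with randomly drawn signals.

For Gaussian and related matrices with identically distributed rows, saturation at a fixed level costs only a constant factor, and $O(K\log(N/K))$ measurements suffice. See S. Foucart and T. Needham, "Sparse recovery from saturated measurements," *Inf. Inference*, 2017, and P. Abdalla, D. Freeman, J. Ramos, and M. Taylor, "On sharp stable recovery from clipped and folded measurements," arXiv:2506.20054. Near-optimal errors for dithered, saturating quantizers with sub-Gaussian rows appear in J. Chen and M. Yuan, "Optimal quantized compressed sensing via projected gradient descent," arXiv:2407.04951. These results do not cover the demodulator, each of whose rows sees a different short interval of time.

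Without saturation, the demodulator has the RIP with $O(K\log^6N)$ rows. See J. Tropp, J. Laska, M. Duarte, J. Romberg, and R. Baraniuk, "Beyond Nyquist: Efficient sampling of sparse bandlimited signals," *IEEE Trans. Inform. Theory*, 2010. Clipping has also been treated as sparse corruption in general dictionaries, as in G. Pope, A. Bracher, and C. Studer, "Probabilistic recovery guarantees for sparsely corrupted signals," *IEEE Trans. Inform. Theory*, 2013. A guarantee against arbitrary erasures cannot go far for the demodulator, because erasing about $M/K$ rows, up to logarithms, hides a pulse almost completely (Section 4.2).

This leaves a question that, to our knowledge, has not been posed: **at which sampling rates does a saturating random demodulator acquire every sparse signal?**

#### 1.2.1 The Random Demodulator

We use the real (Hartley) form of the Fourier basis. A vector $x\in\mathbb R^N$ is identified with the waveform
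$$x(t)=\sum_{j\in\mathbb Z_N}x_j\operatorname{cas}(2\pi jt/N),\qquad t\in\mathbb Z_N,$$
where $\operatorname{cas}=\cos+\sin$. Norms and sparsity refer to coefficients, and products are pointwise in time. Thus
$$\|x\|_2^2=\frac1N\sum_tx(t)^2,\qquad |x(t)|\le\sqrt2\,\|x\|_1.$$
A real waveform whose Fourier spectrum lies in a symmetric set of $K$ frequencies is $K$-sparse. Let $\Sigma_K$ be the set of $K$-sparse vectors with $\|x\|_2\le1$.

Let $N=MR$, and divide time into the blocks $I_i=\{iR,\dots,iR+R-1\}$, $0\le i<M$. The chips $\varepsilon_t$ are independent uniform signs, and the measurements are
$$y_i(x)=R^{-1/2}\sum_{t\in I_i}\varepsilon_tx(t).$$
In the customary normalization of the measurement matrix $\Phi$, this is $y=\sqrt M\,\Phi x$. The variances of the measurements satisfy
$$\sigma_i(x)^2=\frac1R\sum_{t\in I_i}x(t)^2,\qquad \sum_i\sigma_i(x)^2=M\|x\|_2^2. \tag{1}$$

#### 1.2.2 Scalar Quantization

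The uniform midrise $B$-bit quantizer with saturation level $\gamma$ has bin width $\Delta=2^{1-B}\gamma$. Denote its output by $\tilde y$. Let $\Gamma$ index the measurements that remain when the two outermost codes are rejected. On $\Gamma$ the error is at most $\Delta/2$. For $B\ge2$, the set $\Gamma$ contains
$$\Gamma(x)=\{i:|y_i(x)|<\gamma/2\}.$$

**TABLE 1. Parameters.**

| Symbol | Meaning |
|---|---|
| $R=N/M$ | chips per measurement |
| $\gamma$ | saturation level |
| $P=\sqrt K/\gamma$ | overload factor |
| $\bar P$ | $\max(1,P)$ |
| $\ell$ | $\log N$ |
| $\Lambda$ | $B+\log N$ |

#### 1.2.3 Recovery Programs

The rejection program of Baraniuk et al. is
$$\min\|z\|_1\quad\text{s.t.}\quad \frac1M\sum_{i\in\Gamma}(y_i(z)-\tilde y_i)^2\le\epsilon^2. \tag{2}$$
We also use the standard variant that enforces each unsaturated bin:
$$\min\|z\|_1\quad\text{s.t.}\quad |y_i(z)-\tilde y_i|\le\Delta/2\quad(i\in\Gamma). \tag{3}$$
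The *consistent* version of either program adds the one-sided inequalities reported by the rejected measurements.

## 2 SUMMARY OF THE RESULTS

For $1\le\gamma\le\sqrt K$, recovery of all of $\Sigma_K$ is governed, up to powers of $\Lambda$, by the window
$$KP^3\lesssim M\lesssim N/P^2.$$
Inside it, saturation rejection succeeds (Theorem 1). Outside it, no decoder succeeds, even one that uses the saturated measurements (Theorem 2).

An informal count explains the lower end. A unit $K$-sparse pulse has height about $\sqrt K$ and occupies about $M/K$ blocks. In each block the chips nearly cancel with probability about $1/P$, so about $M/(KP)$ of these measurements stay in range. A second sparse component of bounded norm can push about $P^2$ chosen measurements out of range. It can therefore hide the pulse unless $M\gtrsim KP^3$.

The upper end has another cause. A single sample can contribute about $\sqrt{K/R}$ to a measurement. When this is well above $\gamma$, there are pulses that no choice of chips can cancel.

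Theorem 3 shows that, in the range $K\le M\le N/P^2$, the $\ell_1$ programs need about $KP^3$ measurements even for one fixed signal. Theorem 4 optimizes the gain of the uniform quantizer. For a fixed target error below $1/8$, and $B$ above a constant depending on that target, the required rate is, up to logarithms,
$$K+K^{5/2}\,8^{-B},$$
provided $R\gtrsim K4^{-B}$. Each bit removed below $\frac12\log_2K$ costs a factor of eight in this expression.

## 3 DETAILED DESCRIPTION OF THE RESULTS

The letters $c,C$ denote positive absolute constants that may change between occurrences. Subscripted constants are fixed. *With high probability* means with probability at least $1-C/N$ over the chips, so in such statements $N$ may be assumed large. The best $K$-term approximation of $x$ is $x_K$.

### 3.1 Recovery Via Saturation Rejection

**Theorem 1.** *Let $\gamma\ge1$, $R\ge CP^2$, and $M\ge CK\bar P^3\ell^4$. With high probability, for all $x$ with $\|x\|_2\le1$ and $\|x\|_1\le\sqrt K$, and all $\hat x$ with $\|\hat x\|_1\le\|x\|_1$, the error $h=\hat x-x$ satisfies*
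$$\|h\|_2\le C\min\left\{\max_{i\in\Gamma(x)}|y_i(h)|,\ \Big(\frac{\bar P^3\ell}{M}\sum_{i\in\Gamma(x)}y_i(h)^2\Big)^{1/2}\right\}+\frac{\|x-x_K\|_1}{\sqrt K}.$$

For $x\in\Sigma_K$ and $B\ge2$, program (3) therefore has error at most $C\Delta$. Program (2) has error at most $C\bar P^{3/2}\sqrt\ell\,\epsilon$ whenever $x$ is feasible, and is exact on unquantized data with $\epsilon=0$. The same holds for the consistent versions.

### 3.2 Limits on Every Decoder

Call a scalar quantizer *of type $(B,\gamma)$* if it has at most $2^B+1$ thresholds, all in $[-\gamma,\gamma]$. This includes the uniform quantizer with overflow flags, as well as nonuniform quantizers.

**Theorem 2.** *Let $\gamma\ge1$ and $B\ge1$. Suppose that one of the following holds:*

*(a) $M<K$;*

*(b) $R\le c_1P^2/\Lambda$;*

*(c) $M\le cKP^3/\Lambda^8$.*

*Then, with high probability, every quantizer of type $(B,\gamma)$ gives identical outputs on some pair $x,x'\in\Sigma_K$ with $\|x-x'\|_2=1/4$. In cases (a) and (b) this holds for every chip sequence.*

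Every decoder then has error at least $1/8$ on some signal. In particular, for fixed $B$ and $\gamma$, no sampling rate works once $K$ exceeds $N^{2/7}$ by a sufficiently large power of $\log N$.

### 3.3 Limits on Convex Optimization with Consistency Constraints

The pair in Theorem 2 may depend on the chips. The next signal does not.

**Theorem 3.** *Let $\gamma\ge1$, $R\ge P^2$, and $K\le M\le cKP^3/\ell^8$. There is an $x\in\Sigma_K$, depending only on $K$ and $N$, with the following property. With high probability, some vector of smaller $\ell_1$ norm has exactly the same measurements as $x$ after clipping to $[-\gamma,\gamma]$.*

Both the rejection program and the consistent program thus fail on $x$, even without quantization error.

### 3.4 Choice of Gain

Changing the gain amounts to changing $\gamma$. Put $P_B=2^{-B}\sqrt K$.

**Theorem 4.** *For the uniform $B$-bit quantizer, each conclusion below holds with high probability.*

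*(i) Let $0<\delta<1$ and $2^B\ge C/\delta$. If $R\ge C(P_B/\delta)^2$ and $M\ge CK(1+P_B/\delta)^3\ell^4$, then program (3) with $\gamma=c\delta2^B$ has error at most $\delta$ on all of $\Sigma_K$.*

*(ii) If $M<K$, or $R\le cP_B^2/\ell^2$, or $M\le cKP_B^3/\ell^{10}$, then for every $\gamma>0$ every decoder has error at least $1/8$ somewhere on $\Sigma_K$.*

*(iii) If $P_B>2\sqrt\ell$, then for every $\gamma$ at which no signal in $\Sigma_K$ saturates, every decoder has error at least $1/4$ somewhere on $\Sigma_K$.*

When (i) with $\delta<1/4$ and (iii) both apply, accurate recovery is possible only if saturation is allowed.

## 4 PROOF OF VALIDITY

We use the inequalities of Hoeffding, Chernoff, and Paley–Zygmund, and two further facts about independent signs.

- By the Berry–Esseen theorem, the distribution function of $\langle\varepsilon,a\rangle/\|a\|_2$ is uniformly within $\|a\|_\infty/\|a\|_2$ of the standard normal one.
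- For a fixed matrix $T$,
$$\Pr\big(\big|\|T\varepsilon\|_2-\|T\|_F\big|>t\big)\le2\exp(-ct^2/\|T\|^2). \tag{4}$$
See M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-gaussian concentration," *Electron. Commun. Probab.*, 2013, Theorem 2.1.

Let $\mathcal E$ be the event that $|y_i(e_j)|\le4\sqrt\ell$ for all $i$ and all coordinate vectors $e_j$. Since $\sigma_i(e_j)^2\le2$, Hoeffding's inequality shows that $\mathcal E$ has high probability.

### 4.1 Proof that Enough Measurements Survive

We count measurements that are unsaturated for the signal and large for the error. Such counting follows the small-ball method of S. Mendelson, "Learning without concentration," *J. ACM*, 2015, which Abdalla et al. adapted to clipping. Here it must be done separately at each amplitude scale.

**Lemma 1.** *There is a $c_0\in(0,1]$ with the following property. If $a,b\in\mathbb R^R$, $\|a\|_2\le\sigma$, $0<\gamma\le\sigma$, and $\|a\|_\infty\le\gamma/200$, then*
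$$\Pr\Big(|\langle\varepsilon,a\rangle|\le\frac\gamma4,\ \ |\langle\varepsilon,b\rangle|\ge c_0\frac\gamma\sigma\|b\|_2\Big)\ge c_0\frac\gamma\sigma.$$

*Proof.* Split the coordinates greedily into groups $T$ with $\|a_T\|_2^2\le2(\gamma/200)^2$, all but at most one of which satisfy $\|a_T\|_2\ge\gamma/200$. There are at most $(201\sigma/\gamma)^2$ groups. Fix one with $\|b_T\|_2\ge\gamma\|b\|_2/(201\sigma)$.

Let $X=\sum_{t\notin T}\varepsilon_ta_t$, and let $s\le\sigma$ be its standard deviation. If $s\le\gamma/16$, Chebyshev's inequality gives $\Pr(|X|\le\gamma/8)\ge3/4$. Otherwise we use Berry–Esseen. The normal density exceeds $0.05$ on $[-2,2]$, so
$$\Pr(|X|\le\gamma/8)\ge0.05\frac{\gamma}{4s}-\frac{2\gamma}{200s}\ge\frac{\gamma}{400\sigma}.$$

Now condition on the signs outside $T$. By Paley–Zygmund, $|\langle\varepsilon_T,b_T\rangle|\ge\|b_T\|_2/2$ with probability at least $3/16$. By symmetry, $|\langle\varepsilon,b\rangle|\ge\|b_T\|_2/2$ with conditional probability at least $3/32$. Chebyshev's inequality gives $\Pr(|\langle\varepsilon_T,a_T\rangle|>\gamma/8)<1/32$. The two required bounds therefore hold together with probability at least $\gamma/(6400\sigma)$. ∎

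The next lemma is Maurey's empirical method, as used by M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, 2008.

**Lemma 2.** *For each $\alpha>0$ there is a deterministic set $\mathcal N_\alpha\subset\{v:\|v\|_1\le4\sqrt K\}$ with*
$$\log|\mathcal N_\alpha|\le C\ell^3(1+K/\alpha^2)$$
*such that, on $\mathcal E$, every $v$ with $\|v\|_1\le4\sqrt K$ has a $v'\in\mathcal N_\alpha$ satisfying $|y_i(v-v')|\le\alpha$ and $\sigma_i(v-v')\le\alpha$ for all $i$.*

*Proof.* Let $\mathcal N_\alpha$ consist of all averages of $n=\lceil CK\ell^2/\alpha^2\rceil$ elements of $\{0,\pm4\sqrt K e_j\}$. Its size is at most $(2N+1)^n$.

Write $v=\mathbb EV$, where $V$ takes values among these $2N+1$ vectors. On $\mathcal E$, the $M+N$ numbers $y_i(V)$ and $V(t)$ are bounded by $16\sqrt{K\ell}$. By Hoeffding's inequality, an average of $n$ independent copies of $V$ reproduces all their means to within $\alpha$ with positive probability. Finally, $\sigma_i(v-v')\le\max_t|v(t)-v'(t)|$. ∎

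*Proof of Theorem 1.* Consider the scales $\tau\in\{\frac12,1,2,4,\dots\}$ with $\tau\le6\sqrt K$. There are $J\le C\ell$ of them. For each, put
$$\rho=\min(\tau,\bar P),\qquad \eta=\frac{c_0\tau}{10\rho},\qquad m_\tau=\frac{M}{8J\tau^2},\qquad n_\tau=\frac{c_0m_\tau}{10\rho}.$$

**Step 1: finitely many pairs.** Call $(x',h')\in\mathcal N_{\gamma/8}\times\mathcal N_{\eta/2}$ *admissible at scale $\tau$* if at least $m_\tau$ indices satisfy
$$\sigma_i(x')\le5\gamma\rho,\qquad \sigma_i(h')\ge\tau/2. \tag{5}$$
Admissibility does not depend on the chips. Call $i$ a *witness* for the pair if $|y_i(x')|\le\gamma/4$ and $|y_i(h')|\ge\eta$.

The assumption on $R$ gives $|x'(t)|/\sqrt R\le6\sqrt{K/R}\le\gamma/200$. Apply Lemma 1 with $\sigma=5\gamma\rho$. Each index satisfying (5) is a witness with probability at least $c_0/(5\rho)$, independently of the others. By Chernoff's inequality, an admissible pair has at least $n_\tau$ witnesses except with probability $e^{-n_\tau/4}$.

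The logarithm of the number of pairs is at most
$$H_\tau=C\ell^3(\bar P^2+K\rho^2/\tau^2).$$
We have $n_\tau\ge cM/(\ell\tau^2\rho)$, while
$$\ell\tau^2\rho\,H_\tau=C\ell^4(\bar P^2\tau^2\rho+K\rho^3)\le C\ell^4K\bar P^3.$$
The assumption on $M$ therefore gives $n_\tau/4\ge H_\tau+2\ell$. With high probability, every admissible pair at every scale has at least $n_\tau$ witnesses. Assume this event and $\mathcal E$.

**Step 2: arbitrary pairs.** Let $x$ be as in the theorem, and suppose that $\|h\|_2=1$ and $\|h\|_1\le4\sqrt K$. Call $i$ *good* if
$$\sigma_i(h)^2\ge\tfrac14\big(1+\sigma_i(x)^2/\gamma^2\big).$$
By (1) and $\gamma\ge1$, the other indices contribute at most $M/2$ to $\sum_i\sigma_i(h)^2=M$. Every good index has $\frac12\le\sigma_i(h)\le6\sqrt K$. Hence, for some scale $\tau$, at least $m_\tau$ good indices have $\tau\le\sigma_i(h)<2\tau$. For these indices,
$$\sigma_i(x)\le\min(4\gamma\tau,\sqrt{2K})\le4\gamma\rho.$$

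Approximate $x$ and $h$ by Lemma 2, with accuracies $\gamma/8$ and $\eta/2$. Since $\rho\ge\frac12$ and $\eta\le\tau$, the resulting pair is admissible. Each of its witnesses has $|y_i(x)|\le3\gamma/8$ and $|y_i(h)|\ge\eta/2$. Consequently
$$\max_{i\in\Gamma(x)}|y_i(h)|\ge\frac{c_0}{20},\qquad \frac1M\sum_{i\in\Gamma(x)}y_i(h)^2\ge\frac{n_\tau\eta^2}{4M}\ge\frac{c}{\ell\bar P^3}. \tag{6}$$

**Step 3: recovery.** Let $h=\hat x-x\ne0$. From $\|\hat x\|_1\le\|x\|_1$ we get
$$\|h\|_1\le2\sqrt K\|h\|_2+2\|x-x_K\|_1.$$
Either $\|h\|_2\le\|x-x_K\|_1/\sqrt K$, or (6) applies to $h/\|h\|_2$. Both cases give the theorem. ∎

### 4.2 Pulses and Carriers

From here on assume $M\ge K$ unless stated otherwise. Put $L=2\lceil4\Lambda\rceil$, an even integer between $8\Lambda$ and $10\Lambda$.

For odd $m\le N$, define the Dirichlet kernel
$$D_m(t)=\frac{\sin(\pi mt/N)}{m\sin(\pi t/N)},\qquad D_m(0)=1.$$
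Its coefficients equal $1/m$ for $|j|<m/2$ and vanish otherwise, so $\|D_m\|_2^2=1/m$. Writing $|t|$ for distance to zero in $\mathbb Z_N$, we have
$$|D_m(t)|\le\min\Big(1,\frac{N}{2m|t|}\Big),\qquad D_m(t)\ge\frac2\pi\ \text{ if }|t|\le\frac N{2m}.$$

Suppose $12\le m\le K/L$, and let $m'\ge m/12$ be the largest odd integer not exceeding $m/4$. Define a *pedestal* and a *pulse* by
$$p=\sqrt{m'}\,D_{m'},\qquad h=D_m^L/\|D_m^L\|_2.$$
Both have unit norm and nonnegative coefficients supported in $|j|<Lm/2$. Also $h(t)\ge0$. Since $N^{-1/2}\le\|D_m^L\|_2\le m^{-1/2}$,
$$\sqrt m\le h(0)=\|h\|_1\le\sqrt N. \tag{7}$$

Let $Z$ index the blocks meeting $\{|t|<N/m\}$. These blocks lie in $\{|t|\le2N/m\}$, because $R\le N/m$. The kernel bounds give
$$|Z|\le\frac{4M}m,\qquad p\ge\frac{\sqrt m}6\ \text{ on blocks in }Z,\qquad h\le\sqrt N\,2^{-L}\ \text{ on all other blocks}. \tag{8}$$
In particular, $|y_i(h)|\le N2^{-L}$ for $i\notin Z$. Deleting the rows in $Z$ nearly annihilates $h$, which is the failure of democracy mentioned earlier.

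Define the *carriers* $\chi_k(t)=\operatorname{cas}(2\pi kt/R)$, $0\le k<R$. They are orthonormal under averaging over any block. If $v$ is $R$-periodic and $\phi$ has spectrum in $|j|<M/2$, then
$$\|v\phi\|_2=\|v\|_2\|\phi\|_2, \tag{9}$$
since the spectra of $v^2$ and $\phi^2$ meet only at zero.

The next lemma turns nearly equal measurements into identical outputs.

**Lemma 3.** *Let $N\ge4$, $\gamma\ge1$, $\|f\|_2\le\frac12$, $\|d\|_2=1$, and $n\le R$. Suppose that:*

1. *the spectra of $f,d,\chi_0,\dots,\chi_{n-1}$ lie in one symmetric set of at most $K$ frequencies;*
2. *$\sum_{k<n}y_i(\chi_k)^2\ge\frac14$ for all $i$;*
3. *for each $i$, either $|y_i(d)|\le N2^{-L}$, or $y_i(f)$ and $y_i(f+d/4)$ have the same sign and both have magnitude at least $2\gamma$.*

*Then every quantizer of type $(B,\gamma)$ gives identical outputs on two members of $\Sigma_K$ at distance $1/4$.*

*Proof.* Let $w=N^{-2}\sum_{k<n}\omega_k\chi_k$, with independent standard normal $\omega_k$. With probability at least $3/4$ we have $\|\omega\|_2\le2\sqrt N$. In that case $\|w\|_2\le1/4$ and $|y_i(w)|\le2/N<\gamma$ for all $i$.

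Each $y_i(f+w)$ is normal with standard deviation at least $N^{-2}/2$. The probability that any of them lies within $N2^{-L}$ of a threshold is at most
$$M(2^B+1)\cdot2N^2\cdot N2^{-L}\le\tfrac12.$$
Choose $w$ that satisfies the norm bound and avoids this event. Then $f+w$ and $f+w+d/4$ belong to $\Sigma_K$. In each row, either no threshold separates their measurements, or both measurements lie beyond the same end of $[-\gamma,\gamma]$. ∎

### 4.3 Proof that Short Blocks Fail

*Proof of Theorem 2, cases (a) and (b).* If $M<K$, any $K$ columns are dependent. Take $x=0$ and a $K$-sparse null vector of norm $1/4$.

Suppose now that $M\ge K$ and (b) holds. Let $m$ be the largest odd integer not exceeding $K/(RL)$. Since $K/(RL)\ge\gamma^2/(10c_1)$, we may fix $c_1\le1/72$ so small that $m\ge(48\gamma)^2$.

Let $u(t)=\sqrt R$ when $R$ divides $t$, and $u(t)=0$ otherwise. Then $\|u\|_2=1$, and for every waveform $\phi$,
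$$y_i(u\phi)=\varepsilon_{iR}\,\phi(iR).$$

Apply Lemma 3 with $f=up/4$, $d=uh$, and $n=R$. The norm conditions follow from (9). All spectra lie at distance less than $Lm/2$ from a multiple of $M$, which gives at most $RLm\le K$ frequencies. The second hypothesis holds because $\sum_{k<R}y_i(\chi_k)^2=R$.

For $i\in Z$, both measurements have sign $\varepsilon_{iR}$ and magnitude at least $\sqrt m/24\ge2\gamma$. For $i\notin Z$, (8) gives $|y_i(d)|\le N2^{-L}$. ∎

### 4.4 Proof that Low Rates Fail

We first show that carriers can push a limited number of measurements out of range while leaving the others saturated. This is a perceptron feasibility problem of the kind introduced by E. Gardner, "The space of interactions in neural network models," *J. Phys. A*, 1988. We solve it by duality and a standard RIP argument.

**Lemma 4.** *There is a constant $C_1$ with the following property. Let $C_1\ell\le n\le R$, and let $\phi$ be a fixed waveform with $2/\pi\le\phi\le1$ on the blocks in $Z$. With high probability, hypothesis 2 of Lemma 3 holds, and so does the following. For all signs $s_i$ and reals $b_i$ with*
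$$\sum_{i\in Z}(b_i+C_1\sqrt\ell)_+^2\le n/16,$$
*there is a $v\in\operatorname{span}(\chi_0,\dots,\chi_{n-1})$ with $\|v\|_2\le1$ and $s_iy_i(\phi v)\ge b_i$ for all $i\in Z$.*

*Proof.* Put $A_i=(y_i(\phi\chi_k))_{k<n}$. For a fixed unit vector $\lambda\in\mathbb R^Z$, write $\sum_i\lambda_iA_i=T\varepsilon$. Orthonormality of the carriers on each block gives
$$(4/\pi^2)I\preceq TT^{\mathsf T}\preceq I.$$
By (4), $\sqrt n/2\le\|T\varepsilon\|_2\le2\sqrt n$ except with probability $2e^{-cn}$. The same argument for a single block with $\phi=1$, followed by a union bound, proves hypothesis 2.

Let $r=\lfloor c'n/\ell\rfloor$, with $c'$ a small absolute constant. For $C_1$ large, $r\ge1$. Take a $1/20$-net of the unit sphere on each support of size at most $r$. A union bound over at most $(42M)^r$ points shows that, with high probability,
$$\tfrac14\sqrt n\,\|\lambda\|_2\le\Big\|\sum_i\lambda_iA_i\Big\|_2\le3\sqrt n\,\|\lambda\|_2$$
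for all $r$-sparse $\lambda$.

Split an arbitrary $\lambda$ into groups of $r$ entries in decreasing order of magnitude. The Euclidean norms of the groups after the first sum to at most $\|\lambda\|_1/\sqrt r$. Hence, for $C_1$ large,
$$\Big\|\sum_i\lambda_iA_i\Big\|_2\ge\tfrac14\sqrt n\,\|\lambda\|_2-C_1\sqrt\ell\,\|\lambda\|_1\quad\text{for all }\lambda.$$

Now let $\lambda$ range over probability vectors. The minimax theorem gives
$$\begin{aligned}
\max_{\|\zeta\|_2\le1}\min_{i\in Z}\big(s_i\langle A_i,\zeta\rangle-b_i\big)
&=\min_\lambda\Big(\Big\|\sum_i\lambda_is_iA_i\Big\|_2-\sum_i\lambda_ib_i\Big)\\
&\ge\min_\lambda\Big(\tfrac14\sqrt n\,\|\lambda\|_2-\sum_i\lambda_i(b_i+C_1\sqrt\ell)_+\Big).
\end{aligned}$$
This is nonnegative by Cauchy–Schwarz. Take $v=\sum_k\zeta_k\chi_k$ for a maximizing $\zeta$. ∎

Next we count the measurements that need a push. Let $g_i=R^{-1/2}\sum_{t\in I_i}\varepsilon_t$. Let $\bar p_i$ and $\bar h_i$ be the means of $p$ and $h$ over $I_i$, and put
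$$r_i=|y_i(p)-\bar p_ig_i|+|y_i(h)-\bar h_ig_i|,\qquad C_2=8+4C_1.$$

**Lemma 5.** *Let $c_2\le c_1$ be sufficiently small, and then let $c$ be sufficiently small in terms of $c_2$. Suppose that $\gamma\ge1$, $K\le M\le cKP^3/\Lambda^8$, and $R\ge c_1P^2/\Lambda$. Let $m$ be the largest odd integer not exceeding $c_2K/\Lambda^3$. Then $72\gamma^2\le m\le K/(2L)$, and with high probability*
$$\sum_ir_i^2\le\frac m{100},\qquad \#\{i\in Z:\bar p_i|g_i|\le C_2\gamma\sqrt\ell\}\le\frac{m}{100\gamma^2}. \tag{10}$$

*Proof.* The assumptions imply
$$K\ge P^2\ge c^{-2/3}\Lambda^{16/3}. \tag{11}$$
This gives $m\ge c_2K/(2\Lambda^3)$ and $m\ge72\gamma^2$. The upper bound on $m$ follows from $L\le10\Lambda$.

Let $\phi$ be $p$ or $h$. Writing a block variance as half the mean squared difference over pairs of points, and then using Parseval's identity, we obtain
$$\sum_i\sigma_i(\phi-\bar\phi_i)^2\le M\max_{|s|<R}\|\phi(\cdot+s)-\phi\|_2^2\le M\Big(\frac{\pi Lm}{M}\Big)^2.$$
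By Hoeffding's inequality, with high probability
$$|y_i(\phi)-\bar\phi_ig_i|\le C\sqrt\ell\,\sigma_i(\phi-\bar\phi_i)\quad\text{for all }i.$$
Thus $\sum_ir_i^2\le C\Lambda^3m^2/K\le Cc_2m$, which proves the first bound.

For $i\in Z$ we have $\bar p_i\ge\sqrt m/6$. Also $R\ge m/\gamma^2$, because $c_2\le c_1$. By Berry–Esseen, each $i\in Z$ is counted in (10) with probability at most
$$C\big(\gamma\sqrt{\ell/m}+R^{-1/2}\big)\le C\gamma\sqrt{\ell/m}.$$
These events are independent. By (8) and Chernoff's inequality, the count is at most $C(M\gamma\sqrt\ell\,m^{-3/2}+\ell)$ with high probability. Its ratio to $m/\gamma^2$ is at most
$$C\Big(\frac{M\gamma^3\sqrt\ell}{m^{5/2}}+\frac{\ell\gamma^2}{m}\Big)\le C\big(c\,c_2^{-5/2}+c^{2/3}c_2^{-1}\big)\le\frac1{100}.$$
Here we used $M\gamma^3\le cK^{5/2}/\Lambda^8$ and (11). ∎

*Proof of Theorem 2, case (c).* We may assume that (a) and (b) fail, so Lemma 5 applies. Put $n=\lfloor c_1P^2/\Lambda\rfloor\le R$. By (11), $n\ge C_1\ell$ when $c$ is small.

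Let $m''$ be the smallest odd integer that is at least $16\gamma^2$. Then $m''\le18\gamma^2\le m/4$, so $\phi=D_{m''}$ lies between $2/\pi$ and $1$ on the blocks in $Z$. Assume the conclusions of Lemmas 4 and 5.

For $i\in Z$, let $s_i$ be the sign of $g_i$, with $s_i=1$ if $g_i=0$. Set
$$b_i=2+\frac{r_i-\bar p_i|g_i|}{4\gamma}.$$
Then
$$(b_i+C_1\sqrt\ell)_+\le\frac{r_i}{4\gamma}+(2+C_1\sqrt\ell)\,\mathbf 1\{\bar p_i|g_i|\le C_2\gamma\sqrt\ell\}.$$
By (10), the squares of these numbers sum to at most
$$C\ell m/\gamma^2\le Cc_2P^2/\Lambda^2\le n/16,$$
provided $c_2$ was chosen small enough in terms of $c_1$. Lemma 4 holds for all $s_i$ and $b_i$ simultaneously, so their dependence on the chips is harmless. Let $v$ be the waveform it supplies, and put
$$f=p/4+\gamma\phi v,\qquad d=h.$$

By (9), $\|f\|_2\le\frac14+\gamma/\sqrt{m''}\le\frac12$. The spectra of $f$, $d$, and the $n$ carriers together occupy at most $Lm+2nm''\le K$ frequencies.

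For $i\in Z$ and $\theta\in\{0,1\}$, the inequality $\bar h_i\ge0$ gives
$$s_iy_i(f+\theta h/4)\ge\frac{\bar p_i|g_i|-r_i}{4}+\gamma b_i=2\gamma.$$
For $i\notin Z$, (8) gives $|y_i(h)|\le N2^{-L}$. Lemma 3 completes the proof. ∎

### 4.5 Proof that One Signal Defeats Both Programs

We replace part of the pulse by a vector of smaller $\ell_1$ norm with the same surviving measurements. The idea is related to the quotient property in P. Wojtaszczyk, "Stability and instance optimality for Gaussian measurements in compressed sensing," *Found. Comput. Math.*, 2010.

*Proof of Theorem 3.* Apply Lemma 5 with $B=1$, and let $x=(p+h)/2$. This member of $\Sigma_K$ depends only on $K$ and $N$. Put $\Gamma'=\{i:|y_i(x)|\le\gamma\}$.

For $i\in\Gamma'\cap Z$ we have $(\bar p_i+\bar h_i)|g_i|\le2\gamma+r_i$, and therefore $|y_i(h)|\le2\gamma+2r_i$. If $r_i>\gamma$, this bound is at most $4r_i$. Otherwise it is at most $4\gamma$, and $\bar p_i|g_i|\le3\gamma$, so $i$ is counted in (10). Hence, by (8) and (10),
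$$\sum_{i\in\Gamma'}y_i(h)^2\le\frac{16m}{100}+\frac{16m}{100}+MN^22^{-2L}<m.$$

Define $z(t)=R^{-1/2}\varepsilon_ty_i(h)$ for $t\in I_i$ with $i\in\Gamma'$, and $z(t)=0$ elsewhere. Then $y_i(z)=y_i(h)$ on $\Gamma'$. By (7),
$$\|z\|_1\le\sqrt N\,\|z\|_2=\Big(\sum_{i\in\Gamma'}y_i(h)^2\Big)^{1/2}<\sqrt m\le\|h\|_1.$$

For small $\theta>0$, the vector $x+\theta(z-h)$ has the same measurements as $x$ on $\Gamma'$. Its other measurements remain saturated with the same signs. Since $p$ and $h$ have nonnegative coefficients, for $\theta\le1/2$ we have
$$\|x+\theta(z-h)\|_1\le\|x\|_1-\theta\|h\|_1+\theta\|z\|_1<\|x\|_1.\qquad∎$$

### 4.6 Optimizing the Gain

*Proof of Theorem 4.* For (i), the choice $\gamma=c\delta2^B\ge1$ gives $\Delta=2c\delta$ and $P=P_B/(c\delta)$. Apply Theorem 1 with $c$ sufficiently small.

For the other parts, work on $\mathcal E$. If $\Delta>4\sqrt\ell$, the measurements of $e_0$ and $e_0/2$ have the same signs and lie in $(-\Delta,\Delta)$. Their outputs coincide, so every decoder has error at least $1/4$ on one of them.

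If $\Delta\le4\sqrt\ell$, the quantizer is of type $(B,\gamma_0)$ with $\gamma_0=2^{B+1}\sqrt\ell$. The overload factor for $\gamma_0$ is $P_B/(2\sqrt\ell)$. Unless $M<K$, the hypotheses of (ii) force $P_B\ge1$, and hence $\Lambda\le2\ell$. They then imply (b) or (c) of Theorem 2 at level $\gamma_0$. That theorem covers all quantizers of this type at once, which proves (ii).

For (iii), Parseval's identity gives $\sum_jy_i(e_j)^2=N$. The $K$ largest terms sum to at least $K$, so some $x\in\Sigma_K$ has $|y_i(x)|\ge\sqrt K$. Avoiding saturation therefore requires $\gamma\ge\sqrt K$. Then $\Delta\ge2P_B>4\sqrt\ell$, and the pair $e_0,e_0/2$ applies. ∎

### 4.7 Scope

The powers of $K$, $\gamma$, and $2^B$ agree between the upper and lower bounds. The logarithmic factors do not, and the constants have not been optimized. The lower bounds concern worst-case signals and a gain that is fixed during acquisition, so they are compatible with good performance on randomly drawn spectra. We have not determined the rate needed by the best decoder for a signal chosen independently of the chips.
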